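# Random Data Placement for Distributed Smooth Convex Optimization with Heterogeneous Delays: Linear Convergence in Almost Optimal Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Asynchronous methods such as the asynchronous distributed ADMM aim to free a master–worker network from its slowest nodes. We determine how far this is possible when the data can be assigned to the workers at random. Let the $N$ workers have delay bounds $\tau_1\le\dots\le\tau_N$, in a known order, and let the master's computation be free. The local costs are smooth and convex, with no similarity assumption, and the objective grows quadratically with condition number $\kappa$.

If the assignment of costs to workers is fixed, every gradient or proximal method needs worst-case time of order $\sqrt\kappa$ times the median delay per digit of accuracy. We prove that one uniformly random assignment lowers the expected time per digit to
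$$\tau_N+\sqrt\kappa\,\max_b\frac{\tau_b}{\sqrt b},$$
up to a factor that is $N^{o(1)}$ when the dimension and $\kappa$ are polynomial in $N$. The gain can reach $N^{1/2-o(1)}$. At inverse-polynomial accuracy we prove a matching lower bound, which holds even for assignments chosen with knowledge of the data. For quadratic costs, the upper bound also holds with high probability when the set of fast workers changes arbitrarily, provided that it does so independently of the assignment.

## I. Introduction

The subject of this paper is the problem
$$\min_{x\in\mathbb R^n}\;F(x)\triangleq\frac1N\sum_{i=1}^Nf_i(x)+h(x),\tag{1}$$
in which each cost $f_i$ is smooth and convex and $h$ is a convex regularizer. The LASSO and constrained logistic regression have this form. The problem is solved on a star network: each of $N$ workers stores one cost, and a master that knows $h$ coordinates them. We call the bijection between costs and workers the *placement*.

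A synchronous method moves at the pace of the slowest worker. In the asynchronous distributed ADMM (AD-ADMM) [1]–[3], the master instead proceeds once some of the workers have reported. Chang, Liao, Hong and Wang [1] proved that this method converges linearly for two classes of convex costs, with parameters that grow exponentially in the maximum delay. Their experiments show savings in running time, which depend non-monotonically on how many workers the master waits for. Their theorems, however, count iterations and involve only the largest delay. They leave open how much time can be saved, and which workers determine it.

Later work obtained related methods with delay-free parameters [4], [5] and quantified the extra iterations that asynchrony allows [6]. Results on optimal running time have been pessimistic when the costs differ. For stochastic non-convex problems, the optimal time contains a term proportional to the largest delay [7], and synchronous methods are often nearly optimal [8]. Reference [9] studies which assumptions, short of identical costs, can improve matters. Statistical preconditioning [10], [11] reduces the number of rounds when the local data are statistically similar.

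Worst-case instances put the difficult data on the slow workers. In a cluster, one can try to prevent this by shuffling the costs once before the run. We make three contributions.

1. We give an algorithm for randomly placed costs in which the square root of the condition number multiplies only
$$\tau_\star\triangleq\max_{1\le b\le N}\tau_b/\sqrt b,\tag{2}$$
up to a subpolynomial factor, where $\tau_b$ is the $b$th smallest delay bound. The costs need no similarity and no regularity beyond a Lipschitz gradient.
2. For quadratic costs we obtain the same bound when the identity of the fast workers changes over time. The master waits for a prescribed number of arrivals, as in [1], [3], but varies this number over many scales.
3. We prove that $\tau_\star$ is the right quantity for general smooth costs, and that a fixed placement cannot beat the median delay.

The closest earlier result is that of Jin, Karmarkar, Sidford and Wang [12]. Up to logarithms, they minimize a finite sum with $\sqrt{\kappa/b}$ full gradients and access to only $b$ sampled terms, where $\kappa$ is the condition number. They reuse the sample by solving subproblems accurately and perturbing the solutions. In our setting this essentially covers one class of instantaneous workers and one class of slow workers. A general delay profile requires reuse at all scales at once. We achieve it with nested samples and a certified form of random rounding, an idea that goes back to Saks and Zhou [13].

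We also use accelerated proximal point iterations [14], the surrogate of [10], replace-one stability [15] and recursive preconditioning [16]. The lower bound adds a pigeonhole argument to the two-party chain of [17] and the hidden directions of [18].

**Synopsis:** Section II describes the model and the algorithm. Section III states the theorems, and Section IV proves them from lemmas established in the appendices. Section V gives examples and Section VI concludes.

## II. Network Model and Algorithm

The master may give a job to any idle worker, and it receives the result after some delay. Its own computations take no time. Throughout, $N\ge2$.

**Assumption 1 (Individual delay bounds).** Every job of worker $i$ takes time at most $\tau_i$, where $0<\tau_1\le\dots\le\tau_N$. The master knows this ordering.

The delays are otherwise arbitrary, and the values $\tau_i$ need not be known.

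Let $L$, $\sigma^2$ and $\kappa=L/\sigma^2$ be the constants of Assumption 2 below. Set
$$\Lambda=\ln(5nN\kappa),\quad P=\lceil6\Lambda\rceil,\quad J=\Big\lceil\sqrt{\ln N/\ln\Lambda}\Big\rceil,\quad r=\min\{N,\kappa\}^{1/J},\quad\rho_\ell=5L/r^\ell .$$
Let $K_\ell=K\triangleq\lceil22\sqrt r\rceil$ for $0\le\ell<J$, and let $K_J=\lceil22\sqrt{\rho_J/\sigma^2}\rceil$.

**The sampling tree.** Each node is a list $W$ of cost indices, and $f_W$ denotes the average of the listed costs, counted with multiplicity. The root has level $J$ and is the list $(1,\dots,N)$. A node $W$ of level $\ell\ge1$ has $P$ children $W_1,\dots,W_P$ of level $\ell-1$. Each child consists of $\lceil13r^\ell\rceil$ entries of $W$, all drawn independently and uniformly with replacement.

**The placement.** Let $U_\ell$ be the set of indices that occur at level $\ell$, so that $U_0\subseteq\dots\subseteq U_J$. List the indices in $U_0$ first, then those in $U_1\setminus U_0$, and so on, in uniformly random order within each set. Worker $i$ receives the $i$th cost in this order.

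The construction is invariant in law under relabeling of the costs, so the placement is a uniformly random permutation. Conversely, suppose the costs have already been placed uniformly at random. The master can then draw an independent tree and relabel it to match the existing placement. This yields the same joint law, so no data need to move.

A *round* at node $W$ sends a point $x$ to the workers holding the costs in $W$ and waits for their gradients. It provides $\nabla f_W(x)$ and every $\nabla f_{W_j}(x)$.

**Algorithm 1.**

*Each worker:* on receiving a point, return the gradient of the local cost there.

*Master:* given $x^0$, repeat $x^{t+1}=\mathrm{Halve}(\text{root},h,x^t)$.

*Procedure* $\mathrm{Halve}(W,\psi,x)$, *for $W$ of level $\ell$.* Set $x_0=z_0=x$. For $k=0,\dots,K_\ell-1$, compute
$$y_k=\frac{kx_k+2z_k}{k+2},\qquad x_{k+1}=\mathrm{Prox}(W,\psi,y_k),\qquad z_{k+1}=z_k-\frac{k+1}{10}(y_k-x_{k+1}).\tag{3}$$
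Return $x_{K_\ell}$.

*Procedure* $\mathrm{Prox}(W,\psi,y)$, *for $W$ of level $\ell$.* Put $\chi=\psi+\frac{\rho_\ell}2\|\cdot-y\|^2$, $c=1+L/\rho_\ell$, and
$$G(x)=\arg\min_z\Big\{\nabla f_W(x)^Tz+\chi(z)+\tfrac L2\|z-x\|^2\Big\}.$$

1. Set $w=\|y-G(y)\|/\sqrt{nK_\ell}$. If $w=0$, return $y$.
2. Set $u_0=y$ and compute $u_1,\dots,u_P$ as follows. If $\ell=0$, let $u_j=G(u_{j-1})$. Otherwise, start from $u_{j-1}$ and apply $\mathrm{Halve}(W_j,\psi_j,\cdot)$ a total of $P$ times to obtain $u_j$, where
$$\psi_j(z)=\chi(z)+\big(\nabla f_W(u_{j-1})-\nabla f_{W_j}(u_{j-1})\big)^Tz .$$
3. Draw a grid of cubes of side $w$ with a fresh, uniformly random shift. Set $v=u_P$. While the closed ball with center $v$ and radius $c\|v-G(v)\|$ is not contained in one cube, replace $v$ by $G(v)$. Return the center of the cube containing the final ball.

Each evaluation of $G$ uses one round and one proximal step for $h$. In Step 2, samples held by faster workers do most of the work. Step 3 then removes all dependence of the answer on those samples, which allows them to be used again.

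## III. Linear Convergence Rate Analysis

**Assumption 2.** Each $f_i$ is convex with an $L$-Lipschitz gradient, and $h$ is proper, closed and convex. The solution set $\mathcal X^\star$ of (1) is nonempty, and for some $\sigma^2\in(0,L]$,
$$F(x)-F^\star\ge\tfrac{\sigma^2}2\operatorname{dist}^2(x,\mathcal X^\star)\quad\text{for all }x.$$

This covers both classes in [1]: strongly convex costs and, by Hoffman's bound, costs $g_i(A_ix)$ with strongly convex $g_i$ and $h=0$. We call $x$ an *$\epsilon$-solution* if $\operatorname{dist}(x,\mathcal X^\star)\le\epsilon\operatorname{dist}(x^0,\mathcal X^\star)$, where $0<\epsilon<1$.

The letter $C$ denotes absolute constants. Define
$$\Gamma(\Lambda)\triangleq\Lambda^C\exp\big(C\sqrt{\ln N\,\ln\Lambda}\big).$$
Then $\Gamma(\Lambda)=N^{o(1)}$ whenever $\Lambda=N^{o(1)}$, and in particular when $n$ and $\kappa$ are polynomial in $N$.

**Theorem 1.** *Under Assumptions 1 and 2, the iterates of Algorithm 1 almost surely satisfy*
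$$\operatorname{dist}(x^t,\mathcal X^\star)\le2^{-t}\operatorname{dist}(x^0,\mathcal X^\star).$$
*The time needed for an $\epsilon$-solution, in expectation over the tree, the placement and the grid shifts, is at most*
$$\Gamma(\Lambda)\,\big(\tau_N+\sqrt\kappa\,\tau_\star\big)\,\lceil\log_2(1/\epsilon)\rceil.\tag{4}$$

The iterates $x^t$ do not depend on the placement at all. An unlucky placement only lengthens the run.

Assumption 1 requires the fast workers to stay fast. For quadratic costs this is unnecessary. Suppose that, as in the AD-ADMM, a worker delivers its result and takes a new job each time it arrives at the master.

**Assumption 3 (Anonymous delay bounds).** The arrival times are locally finite and are fixed independently of the placement. For every $b$ and every $t\ge0$, at least $b$ workers arrive twice or more during $(t,t+\tau_b]$.

**Theorem 2.** *Let Assumptions 2 and 3 hold, let every $f_i$ be quadratic, and let the placement be uniformly random. Fix $\delta\in(0,1)$ and put $\Lambda'=\Lambda+\ln(\lceil\log_2(1/\epsilon)\rceil/\delta)$. There is an algorithm that finds an $\epsilon$-solution with probability at least $1-\delta$ within the time (4), with $\Lambda'$ in place of $\Lambda$. It uses one gradient per job and needs no information about the delays.*

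For the lower bounds we allow any randomized algorithm that accesses the costs through at most $Q$ oracle calls in total. A call returns either the value and gradient of $f_i$ at a chosen point, or the minimizer of $f_i+\frac\rho2\|\cdot-y\|^2$ for chosen $y$ and $\rho>0$. A single job may contain many adaptive calls to the local cost, and the algorithm may know the placement. This class includes the AD-ADMM with any parameters and any waiting rule.

An instance is *$T$-hard* for a placement if the point output by time $T$ is an $\epsilon$-solution with probability at most $1/4$.

**Theorem 3.** *Let every job of worker $i$ take exactly $\tau_i$. Let $\kappa\ge4$ and $\epsilon\le(6N)^{-5}\kappa^{-1}$, and fix an algorithm as above. The following hold with instances that have $h=0$, $x^0=0$, $\sigma^2$-strongly convex costs with $L$-Lipschitz gradients, and dimension polynomial in $N$, $\kappa$, $1/\epsilon$ and $\ln(2Q)$.*

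*(a) One instance is $T$-hard for all $N!$ placements, with*
$$T=\max\Big\{\frac{\sqrt\kappa\,\tau_\star}{31},\ \frac{\tau_N}{4\ln(6N)}\Big\}\ln\frac1\epsilon .$$

*(b) For each fixed placement, some instance is $T$-hard with*
$$T=\frac{\sqrt\kappa\;\tau_{\lceil N/2\rceil+1}}{31}\ln\frac1\epsilon .$$

*(c) If also $\epsilon\le2^{-N}(6N)^{-4}\kappa^{-1}$, then one instance is $T$-hard for all placements, with $T$ as in (b).*

When $\kappa$, $1/\epsilon$ and $\ln Q$ are polynomial in $N$, part (a) matches (4) up to $N^{o(1)}$. In the worst case, a blind shuffle is therefore almost as good as a placement tailored to the data. Part (b) limits every guarantee that holds regardless of the placement, including those of [1]. Part (c) shows that the gain can vanish when $n$ and $1/\epsilon$ are exponential in $N$, so the dependence on $n$ in (4) cannot simply be dropped.

## IV. Proofs of Theorems

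### A. Preliminaries and Key Lemmas

The parameters satisfy
$$1+L/\rho_\ell\le N,\qquad K\le23\sqrt r,\qquad K_J\le51\sqrt{\kappa/r^J},\qquad2^P\ge(5nN\kappa)^4,\tag{5}$$
and
$$r\le e^{\sqrt{\ln N\ln\Lambda}},\qquad\Lambda^J\le\Lambda e^{\sqrt{\ln N\ln\Lambda}}.\tag{6}$$
Since $\Lambda>2$, every absolute constant is at most a fixed power of $\Lambda$. Since $\tau_N\le\sqrt N\tau_\star$, we also have
$$K_J\tau_N\le51(\tau_N+\sqrt\kappa\,\tau_\star).\tag{7}$$

The first lemma concerns iteration (3) with inexact proximal points.

**Lemma 1.** *Let $\Phi$ be proper, closed and convex, with a nonempty set of minimizers $\mathcal X$, and suppose $\Phi-\min\Phi\ge\frac\mu2\operatorname{dist}^2(\cdot,\mathcal X)$. Let $\rho\ge\mu>0$ and $p(y)=\arg\min\{\Phi+\frac\rho2\|\cdot-y\|^2\}$. Run (3) for $K'\ge22\sqrt{\rho/\mu}$ steps, with any points $x_{k+1}$ such that*
$$\|x_{k+1}-p(y_k)\|^2\le\|y_k-p(y_k)\|^2/K'+\xi^2,$$
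*where $\xi\ge0$. Then $\operatorname{dist}(x_{K'},\mathcal X)\le\frac12\operatorname{dist}(x_0,\mathcal X)+K'^2\xi/11$.*

*Proof:* See Appendix A.

The next lemma shows that a sample of size proportional to $L/\rho$ yields a contraction, provided that it is independent of the current point. Fix a list $W$ and a proper, closed, $\rho$-strongly convex function $\chi$. Let $p$ minimize $f_W+\chi$. With $I$ a uniform entry of $W$, define
$$\Delta_i(x)=\nabla f_i(x)-\nabla f_i(p),\qquad\Psi(x)=\Big(\|x-p\|^2+\frac{\mathbb E_I\|\Delta_I(x)\|^2}{L\rho}\Big)^{1/2}.$$
Then $\Psi(p)=0$, $\Psi(x)\ge\|x-p\|$, and $\Psi$ is $\sqrt{1+L/\rho}$-Lipschitz.

**Lemma 2.** *Fix $x$, and let $S$ consist of $s\ge64L/\rho$ independent uniform entries of $W$. Let $u$ minimize $f_S(z)+\chi(z)+(\nabla f_W(x)-\nabla f_S(x))^Tz$. Then $(\mathbb E\Psi(u)^2)^{1/2}\le\Psi(x)/6$.*

*Proof:* See Appendix B.

Algorithm 1 draws its samples only once. The third lemma shows that they remain effective throughout the run.

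**Lemma 3.** *Consider any call $\mathrm{Prox}(W,\psi,y)$ of level $\ell$ in Algorithm 1, and let $p$ minimize $f_W+\chi$. Almost surely the call terminates, and its output $\tilde p$ satisfies $\|\tilde p-p\|^2\le\|y-p\|^2/K_\ell$. The expected number of rounds at $W$ during the call is at most $P+3$.*

*Proof:* See Appendix C.

### B. Proof of Theorem 1

By Lemma 3, we may apply Lemma 1 at the root with $\Phi=F$, $\mu=\sigma^2$, $\rho=\rho_J$ and $\xi=0$. Hence each iteration of the master halves the distance to $\mathcal X^\star$.

One such iteration makes at most $K_J(P^2K)^{J-\ell}$ calls to Prox at level $\ell$. For $\ell<J$, the costs at that level lie on the $|U_\ell|$ fastest workers, and $|U_\ell|\le14P^{J-\ell}r^{\ell+1}$. A round at level $\ell$ therefore takes at most
$$\tau_{|U_\ell|}\le\tau_\star\sqrt{14P^{J-\ell}r^{\ell+1}}.$$
By Lemma 3, the expected duration of the iteration is at most
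$$(P+3)\Big[K_J\tau_N+\sqrt{14r}\;K_Jr^{J/2}\,\tau_\star\sum_{\ell=0}^{J-1}\big(23P^{5/2}\big)^{J-\ell}\Big].$$
By (5), $K_Jr^{J/2}\le51\sqrt\kappa$. Together with (6) and (7), this bounds the expression by $\Gamma(\Lambda)(\tau_N+\sqrt\kappa\tau_\star)$. Finally, $\lceil\log_2(1/\epsilon)\rceil$ iterations give an $\epsilon$-solution. ∎

### C. Proof of Theorem 2

Let $H_i$ be the Hessian of $f_i$, let $H$ be the average of the $H_i$, and set $\|x\|_\ell^2=x^T(H+\rho_\ell I)x$.

In a *round with barrier $b$*, the master hands a point $u$ to each arriving worker until $b$ distinct workers have returned a gradient at $u$. Ties are broken by worker index, and results of earlier rounds are discarded. By Assumption 3, the round takes at most $\tau_b$. An initial round with barrier $N$ provides every $\nabla f_i(0)$. Each later round then provides $\tilde Hu$, where $\tilde H$ averages the Hessians of the $b$ responding workers.

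For $\rho_\ell$-strongly convex $\psi$, we define $\mathrm{Solve}_\ell(\psi)$ recursively. Let $\mathrm{Solve}_0(\psi)=\arg\min\psi$. For $1\le\ell\le J$ and a point $y$, put $\chi=\psi+\frac{\rho_{\ell-1}}2\|\cdot-y\|^2$. Let $\tilde p(y)$ be the result of $\lceil4\log_2K\rceil$ steps of
$$u\leftarrow u+\mathrm{Solve}_{\ell-1}\big(v\mapsto\chi(u+v)+v^T\tilde Hu\big),\tag{8}$$
started from $u=0$. Each step uses a new round with a barrier $b_\ell$, chosen below. The procedure $\mathrm{Solve}_\ell$ starts from $0$ and runs the $K$-step iteration (3) a total of $\lceil\log_2K\rceil$ times, with $\tilde p$ in place of Prox. It returns $\tilde p$ of the final point.

Call a round of $\mathrm{Solve}_\ell$ *accurate* if
$$\|B^{-1/2}(\tilde H-H)B^{-1/2}\|\le K^{-4},\qquad B=H+\rho_{\ell-1}I.$$

**Lemma 4.** *Let $x^\ast$ minimize $\frac12x^THx+\psi(x)$. If all rounds are accurate, then $\|\mathrm{Solve}_\ell(\psi)-x^\ast\|_\ell\le\frac14\|x^\ast\|_\ell$.*

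*Proof:* See Appendix D.

To solve (1), write $F(x)=\frac12x^THx+\psi(x)$ and repeatedly run (3) for $K_J$ steps with $\rho=\rho_J$. Compute each proximal point $p(y)$ by $P$ steps of (8) with $\ell=J+1$, using barrier $N$ and starting from $u=y$. Here $\tilde H=H$, so Lemma 4 shows that each step divides $\|u-p(y)\|_J$ by at least four. By (5), the final Euclidean error is at most
$$4^{-P}\sqrt N\|y-p(y)\|\le\|y-p(y)\|/\sqrt{K_J}.$$
By Lemma 1, each run halves the distance to $\mathcal X^\star$.

It remains to choose the barriers. Each call to $\mathrm{Solve}_\ell$ makes a fixed number, at most $C\sqrt r\Lambda^2$, of rounds and of recursive calls. The total number $R$ of rounds is thus deterministic, and $\ln(2nR/\delta)\le C\Lambda'$. Set
$$b_\ell=\min\big\{N,\ \lceil4K^8r^{\ell-1}\ln(2nR/\delta)\rceil\big\}\le Cr^{\ell+3}\Lambda'.$$
The sequence of barriers is fixed in advance, so the workers that respond in a round are determined by the arrival times alone. Their costs therefore form a uniformly random subset of size $b_\ell$.

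We use the matrix Bernstein inequality without replacement [19]. Let $Y_1,\dots,Y_N$ be symmetric $n\times n$ matrices with mean zero, $\|Y_i\|\le V$ and $\|\frac1N\sum_iY_i^2\|\le V$. For $0<\eta\le1$, the mean of a uniform $b$-subset has norm above $\eta$ with probability at most $2ne^{-b\eta^2/(4V)}$.

The matrices $B^{-1/2}H_iB^{-1/2}$ lie between $0$ and $r^{\ell-1}I$, and their mean is at most $I$. After centering, they satisfy these hypotheses with $V=r^{\ell-1}$. Rounds with barrier $N$ are exact. By a union bound, all rounds are accurate with probability at least $1-\delta$.

Per halving, the rounds of $\mathrm{Solve}_\ell$ take total time at most
$$K_JP\,(C\sqrt r\Lambda^2)^{J-\ell+1}\,\tau_\star\sqrt{b_\ell}\;\le\;CPr^2(C\Lambda^2)^{J-\ell+1}\sqrt{\Lambda'}\,\sqrt\kappa\,\tau_\star .$$
The outermost rounds take at most $PK_J\tau_N$. Summing over $\ell$ and using (6) and (7) completes the proof. ∎

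### D. Proof of Theorem 3

**Lemma 5.** *In the setting of Theorem 3, let $\mathcal S$ be a family of $M$ sets of cost indices, each of size $m$ with $1\le m\le N/2$. Let $\tau>0$ and $\epsilon\le(6N)^{-4}(M\kappa)^{-1}$. Define $\omega>0$ and $T$ by*
$$\cosh\omega=1+\frac{10N}{m\kappa},\qquad T=\frac{\tau}{4\omega}\ln\frac1\epsilon .$$
*Some instance of the kind described in Theorem 3 is $T$-hard for every placement that puts a member of $\mathcal S$ entirely on workers with delay at least $\tau$.*

*Proof:* See Appendix E.

From $\cosh\omega\ge1+\omega^2/2$ and $e^\omega\le2\cosh\omega$, we obtain
$$\omega\le\min\big\{\sqrt{20N/(m\kappa)},\ \ln(6N)\big\}.\tag{9}$$

For (a), fix $b\ge2$ and let $\mathcal S$ consist of $b$ disjoint sets of size $\lfloor N/b\rfloor$. The $b-1$ fastest workers hold only $b-1$ costs, so under every placement they miss one of these sets. Lemma 5 thus applies to all placements with $\tau=\tau_b$. For $b=1$, use a single set of size $\lfloor N/2\rfloor$ and $\tau=\tau_1$.

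In each case $m\ge N/(3b)$, and (9) gives $T\ge\frac1{31}\tau_b\sqrt{\kappa/b}\,\ln(1/\epsilon)$. The best $b$ yields the first term in (a). Taking $b=N$ and the second bound in (9) yields the other term.

For (b), let the only member of $\mathcal S$ be the set of costs on the $\lfloor N/2\rfloor$ slowest workers. For (c), let $\mathcal S$ contain all sets of that size, so that $M\le2^N$. ∎

## V. Examples

The table gives the order of the time per digit of accuracy for $\kappa\ge N$, with $\tau_N=1$ and the factor $\Gamma$ omitted. The synchronous accelerated gradient method takes time of order $\sqrt\kappa$ in every row.

| Delays | Fixed placement (lower bound) | Random placement |
|---|---|---|
| All equal to $1$ | $\sqrt\kappa$ | $\sqrt\kappa$ |
| $k\le N/2$ equal to $1/\sqrt k$, the rest $1$ | $\sqrt\kappa$ | $\sqrt{\kappa/k}$ |
| $\tau_b=(b/N)^\alpha$, fixed $\alpha>0$ | $\sqrt\kappa$ | $\sqrt\kappa\,N^{-\min\{\alpha,1/2\}}$ |

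Evenly spread delays ($\alpha=1$) already give the largest possible gain.

The case $\alpha=1/2$ shows why we use many levels. With one sample of size $b$ and an accelerated inner solver, the count of Section IV-B gives $\sqrt{\kappa/b}\,(1+b/\sqrt N)$. This is at best of order $\sqrt\kappa N^{-1/4}$, whereas the recursion attains $\sqrt\kappa N^{-1/2+o(1)}$.

## VI. Conclusions

For smooth convex costs with quadratic growth, random placement replaces the slowest or median delay in the leading term of the running time by $\max_b\tau_b/\sqrt b$. In the polynomial regime of Theorem 3, no placement and no gradient or proximal method improves on (4) by more than $N^{o(1)}$.

These are complexity results. The constants are large, the master's work is not charged, and we make no claim about practical speed. It remains open whether $\Gamma$ can be made polylogarithmic, and whether Theorem 2 extends to all smooth convex costs.

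## Appendix A: Proof of Lemma 1

In this appendix write $K$ for $K'$. Let
$$\phi(y)=\rho^{-1}\big(\min_x\{\Phi(x)+\tfrac\rho2\|x-y\|^2\}-\min\Phi\big).$$
This scaled Moreau envelope is convex, and its gradient $y-p(y)$ is $1$-Lipschitz. Quadratic growth and $\rho\ge\mu$ give $\phi\ge\frac\mu{4\rho}\operatorname{dist}^2(\cdot,\mathcal X)$.

Let $x^\ast$ be the point of $\mathcal X$ nearest to $x_0$. Put $a_k=(k+1)/10$ and $A_k=k(k+1)/20$. Then
$$A_{k+1}=A_k+a_k,\qquad a_k^2\le A_{k+1}/5,\qquad A_{k+1}y_k=A_kx_k+a_kz_k.$$
Write $g=y_k-p(y_k)$ and $\zeta=x_{k+1}-p(y_k)$, so that $z_{k+1}=z_k-a_k(g-\zeta)$. Smoothness and convexity give
$$\phi(x_{k+1})\le\phi(y_k)-\tfrac12\|g\|^2+\tfrac12\|\zeta\|^2,\qquad A_{k+1}\phi(y_k)\le A_k\phi(x_k)+a_kg^T(z_k-x^\ast).$$
For $V_k=A_k\phi(x_k)+\frac12\|z_k-x^\ast\|^2$, Young's inequality then yields
$$\begin{aligned}V_{k+1}-V_k&\le-\tfrac{A_{k+1}}2(\|g\|^2-\|\zeta\|^2)+a_k\zeta^T(z_k-x^\ast)+\tfrac{a_k^2}2\|g-\zeta\|^2\\&\le\frac{V_k}K+A_{k+1}\Big(-\frac3{10}\|g\|^2+\frac{7+K}{10}\|\zeta\|^2\Big)\le\frac{V_k}K+\frac{A_KK\xi^2}5 .\end{aligned}$$
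The last step uses $K\ge7$ and the hypothesis on $\zeta$. Hence $V_K\le e\,(V_0+A_KK^2\xi^2/5)$, and
$$\phi(x_K)\le28\|x_0-x^\ast\|^2/K^2+K^2\xi^2 .$$
Multiply by $4\rho/\mu\le K^2/121$ and take square roots. ∎

## Appendix B: Proof of Lemma 2

Let $S=(I_1,\dots,I_s)$, $\theta=L/(\rho s)\le1/64$ and $v^2=\mathbb E\|\Delta_I(x)\|^2$. The vector
$$\zeta=\frac1s\sum_j\Delta_{I_j}(x)-\mathbb E\Delta_I(x)$$
satisfies $\mathbb E\|\zeta\|^2\le v^2/s$. By the optimality conditions for $u$ and $p$,
$$\zeta-\frac1s\sum_j\Delta_{I_j}(u)\in\partial\chi(u)-\partial\chi(p).$$
Strong convexity of $\chi$ and cocoercivity of the gradients give
$$\rho\|u-p\|^2+\frac1{sL}\sum_j\|\Delta_{I_j}(u)\|^2\le\|\zeta\|\,\|u-p\|.$$
In particular $\|u-p\|\le\|\zeta\|/\rho$, so the right side is at most $\|\zeta\|^2/\rho$. Put $\alpha^2=\mathbb E\|\Delta_{I_1}(u)\|^2$ and $\gamma^2=L\rho\,\mathbb E\|u-p\|^2$. By symmetry of the sample,
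$$\alpha^2+\gamma^2\le\theta v^2\le v^2/64.\tag{10}$$

We must also control costs outside the sample. Let $I'$ be an independent copy of $I_1$, and put $\beta^2=\mathbb E\|\Delta_{I'}(u)\|^2$. Let $u'$ be the minimizer obtained when $I'$ replaces $I_1$. At $u$, the modified objective has the subgradient
$$\tfrac1s\big(\Delta_{I'}(u)-\Delta_{I'}(x)-\Delta_{I_1}(u)+\Delta_{I_1}(x)\big).$$
That objective is $\rho$-strongly convex, so $L(\mathbb E\|u-u'\|^2)^{1/2}\le\theta(\beta+\alpha+2v)$.

The pair $(I',u')$ has the same law as $(I_1,u)$. Lipschitz continuity of $\nabla f_{I'}$ therefore gives $\beta\le\alpha+\theta(\beta+\alpha+2v)$, whence $\beta\le(65\alpha+2v)/63$. By (10),
$$\big(L\rho\,\mathbb E\Psi(u)^2\big)^{1/2}=\sqrt{\beta^2+\gamma^2}\le\frac{65}{63}\cdot\frac v8+\frac{2v}{63}\le\frac v6 .$$
Since $v\le\sqrt{L\rho}\,\Psi(x)$, the lemma follows. ∎

## Appendix C: Proof of Lemma 3

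*Accuracy.* The map $G$ composes a nonexpansive gradient step with the proximal map of a $\rho_\ell$-strongly convex function. It is a contraction with factor $1-1/c$ and fixed point $p$. Thus
$$\tfrac12\|x-G(x)\|\le\|x-p\|\le c\|x-G(x)\|.\tag{11}$$
If $w=0$, then $y=p$ and there is nothing more to prove.

Otherwise, Step 2 terminates almost surely by induction on the level. By (11), every ball tested in Step 3 contains $p$, and these balls shrink to $p$. Almost surely $p$ is interior to a cube, so Step 3 terminates and returns the center of the cube containing $p$. The error is at most $w\sqrt n/2\le\|y-p\|/\sqrt{K_\ell}$.

By Lemma 1 with $\mu=\rho_\ell$ and $\rho=\rho_{\ell-1}$, each call to Halve in Step 2 therefore halves the distance to the minimizer of $f_{W_j}+\psi_j$.

*Independence.* Index the possible calls by their loop counters, and attach an independent uniform vector in $[0,1)^n$ to each. Its multiple by $w$ is the grid shift of that call.

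Both $p$ and $w$ are determined by $(W,\psi,y)$. The output of Prox is thus a function of its arguments and its own shift, and it does not depend on the descendants of $W$. Likewise, the output of Halve depends only on its arguments and on the shifts of its own calls to Prox.

By downward induction on the level, and induction over successive calls, the arguments of every call at level $\ell$ depend only on earlier shifts and on the lists at levels $\ge\ell$. Within such a call, $u_{j-1}$ depends in addition only on $W_1,\dots,W_{j-1}$ and on further shifts. Condition on all shifts, on the lists at levels $\ge\ell$, and on $W_1,\dots,W_{j-1}$. Then $\chi$, $p$ and $u_{j-1}$ are fixed, while $W_j$ is still an independent uniform sample from $W$.

*Contraction.* Let $\ell\ge1$ and let $u$ minimize $f_{W_j}+\psi_j$. Since $13r^\ell\ge64L/\rho_\ell$, Lemma 2 applies under this conditioning. Moreover $\|u_j-u\|\le2^{-P}\|u_{j-1}-u\|$, and $\sqrt c\,2^{-P}\le1/4$ by (5). Hence
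$$\Psi(u_j)\le\Psi(u)+\tfrac14\big(\Psi(u_{j-1})+\Psi(u)\big).$$
The conditional root mean square of $\Psi(u_j)$ is thus at most $(\frac5{24}+\frac14)\Psi(u_{j-1})\le\frac12\Psi(u_{j-1})$. Given the arguments of the call, we obtain
$$\mathbb E\|u_P-p\|\le2^{-P}\sqrt c\,\|y-p\|\le2^{-P}c^{3/2}\sqrt{nK_\ell}\;w.\tag{12}$$
This also holds for $\ell=0$, where $G$ contracts by the factor $1/6$.

*Number of rounds.* By (11), the ball tested after $t$ replacements in Step 3 lies within distance $3c(1-1/c)^t\|u_P-p\|$ of $p$. The shift is independent of $u_P$, $p$ and $w$. A fixed ball of radius $a$ meets a grid boundary with probability at most $2na/w$.

Summing over $t$ and using (12) and (5), the expected number of failed tests is at most
$$6nc^2\,\mathbb E\|u_P-p\|/w\le6n^{3/2}c^{7/2}\sqrt{K_\ell}\,2^{-P}\le1.$$
Steps 1 and 2 use $P+1$ rounds at $W$, and the successful test uses one more. ∎

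## Appendix D: Proof of Lemma 4

For $\ell=0$ we have $-Hx^\ast\in\partial\psi(x^\ast)$, so $\|\arg\min\psi-x^\ast\|\le\|x^\ast\|/5$. Passing to the norm $\|\cdot\|_0$ costs a factor at most $\sqrt{6/5}$, which proves this case.

Let $\ell\ge1$, and put $\rho=\rho_{\ell-1}$, $\eta=K^{-4}$ and $D=\|x^\ast\|_\ell/\sqrt{\rho_\ell}$. Then $\|x^\ast\|\le D$ and $\|x^\ast\|_{\ell-1}\le\sqrt\rho D$. Let $p=p(y)$ minimize $\frac12x^THx+\chi(x)$. This objective is $1$-strongly convex in $\|\cdot\|_{\ell-1}$, and $p(x^\ast)=x^\ast$. Hence
$$\|p-x^\ast\|_{\ell-1}\le\sqrt\rho\,\|y-x^\ast\|.\tag{13}$$

If the inner problem in (8) were solved exactly, the new point $u^\circ$ would minimize the same objective plus $x^T(\tilde H-H)u$. Accuracy of the round gives $\|u^\circ-p\|_{\ell-1}\le\eta\|u\|_{\ell-1}$. By the induction hypothesis, the actual new point $u^+$ satisfies $\|u^+-u^\circ\|_{\ell-1}\le\frac14\|u-u^\circ\|_{\ell-1}$. Therefore
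$$\|u^+-p\|_{\ell-1}\le\tfrac14\|u-p\|_{\ell-1}+\tfrac54\eta\|u\|_{\ell-1}\le\tfrac12\|u-p\|_{\ell-1}+2\eta\|p\|_{\ell-1}.$$
Iterating from $u=0$ and using (13), we get
$$\|\tilde p(y)-p\|_{\ell-1}\le5\eta\|p\|_{\ell-1}\le5\eta\sqrt\rho\,(D+\|y-x^\ast\|).\tag{14}$$

The map $p(\cdot)$ is a Euclidean contraction with factor $r/(r+1)$, so $\|y-x^\ast\|\le2r\|y-p\|$. Thus (14) implies
$$\|\tilde p(y)-p\|^2\le\|y-p\|^2/K+(8\eta D)^2.$$
By Lemma 1, the point $y$ reached after $\lceil\log_2K\rceil$ runs satisfies
$$\|y-x^\ast\|\le D/K+16D/(11K^2)\le2D/K.$$
By (13) and (14),
$$\|\tilde p(y)-x^\ast\|_\ell\le\|\tilde p(y)-x^\ast\|_{\ell-1}\le\frac{3\sqrt\rho D}K=\frac{3\sqrt r}K\|x^\ast\|_\ell\le\frac14\|x^\ast\|_\ell .$$
∎

## Appendix E: Proof of Lemma 5

*Construction.* Put
$$q=e^{-\omega},\qquad d=2\lfloor T/\tau\rfloor+2,\qquad\eta=\frac{q^d}{\kappa(d+1)^2},\qquad n_0=d+\big\lceil32\eta^{-2}\ln(8d(Q+1)N!)\big\rceil .$$
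By (9) and the bound on $\epsilon$,
$$q^d\ge\sqrt\epsilon/(6N)^2\ge\epsilon\sqrt{M\kappa}.\tag{15}$$
Also $d=O(\sqrt\kappa\ln(1/\epsilon))$ and $M\le1/\epsilon$. The dimension $n=Mn_0$ is therefore polynomial, as required.

The variable has one block in $\mathbb R^{n_0}$ for each $S\in\mathcal S$, and every cost is a sum over blocks. Independently in each block, draw uniformly random orthonormal vectors $v_1,\dots,v_d$. Define
$$l_0(x)=1-v_1^Tx,\qquad l_j(x)=(v_j-v_{j+1})^Tx\quad(0<j<d),\qquad l_d(x)=v_d^Tx .$$
With $\nu(x)=\sqrt{1+\|x\|^2}$, define the *links*
$$\varphi_j=\tfrac{c_j}2\,(l_j-\eta\nu)_+^2,\qquad c_j=1\ \ (j<d),\qquad c_d=1-q .$$
On the block of $S$, let
$$f_i(x)=\sigma^2\|x\|^2+\frac L{10}\begin{cases}\sum_{j\text{ odd}}\varphi_j(x),&i\in S,\\[2pt]\frac m{N-m}\sum_{j\text{ even}}\varphi_j(x),&i\notin S.\end{cases}$$

We have $|l_j|\le\sqrt2\,\nu$, $\|\nabla\nu\|\le1$ and $0\preceq\nabla^2\nu\preceq I/\nu$. Each $\nabla\varphi_j$ is locally Lipschitz, and almost everywhere
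$$-2\eta I\preceq\nabla^2\varphi_j\preceq2\nabla l_j\nabla l_j^T+2\eta^2I.$$
The vectors $\nabla l_j$ of one parity are orthogonal and have squared norm at most $2$. Since $\kappa\ge4$, it follows that $\sigma^2I\preceq\nabla^2f_i\preceq LI$ almost everywhere. The same holds if some links are deleted.

*The minimizer.* On each block, $F=\sigma^2\|x\|^2+a\sum_j\varphi_j$ with $a=mL/(10N)$. Comparison with $x=0$ shows that the block minimizer $x^\ast$ satisfies $\|x^\ast\|^2\le a/(2\sigma^2)\le\kappa/40$. The initial distance to the solution is thus at most $\sqrt{M\kappa/40}$.

Since $q+1/q=2+2\sigma^2/a$, the point $\bar x=\sum_{j=1}^dq^jv_j$ would be stationary if $\eta$ were zero. At $\bar x$, the terms involving $\eta$ change each $\nabla\varphi_j$ by at most $3\eta\sqrt{d+1}$. Strong convexity gives
$$\|x^\ast-\bar x\|\le3(a/\sigma^2)(d+1)^{3/2}\eta\le q^d/4.\tag{16}$$

*Flow of information.* Fix a placement that puts $S$ on workers with delay at least $\tau$, and consider the block of $S$. Assign phase $2t+1$ to a job launched in $[t\tau,(t+1)\tau)$ if its cost lies outside $S$, and phase $2t+2$ otherwise, for $t=0,1,\dots$.

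Jobs on $S$ last at least $\tau$. Hence a job of phase $k$ can depend only on answers from phases at most $k$. The output by time $T$ depends only on phases at most $d-1$.

Consider a modified run in which every call of phase $k$ is answered with the links $j>k$ of this block deleted. By parity, the cost being called does not contain link $k$, so its remaining links involve only $v_1,\dots,v_k$. Associate with each call the block component of its evaluation point or, for a proximal call, of the returned point.

Condition on the algorithm's coins and on the other blocks. The points of all phases below $j$ are then determined by $v_1,\dots,v_{j-1}$. For $j=d$, so is the block component $\hat x$ of the output. Given those vectors, $v_j$ is uniform on the unit sphere of a subspace of dimension at least $n_0-d$. The spherical cap bound [20] states that, for fixed $x$,
$$\Pr\{|v_j^Tx|>\eta\|x\|/4\}\le2e^{-(n_0-d)\eta^2/32}.$$
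By a union bound, the following hold outside an event of probability $1/(4\cdot N!)$:

- Every point $x$ of phase $k$ satisfies $|v_j^Tx|\le\eta\|x\|/4$ for all $j>k$.
- The output satisfies $|v_d^T\hat x|\le\eta\|\hat x\|/4$.

When these hold, each deleted link vanishes in a neighborhood of the associated point. Values, gradients and proximal optimality conditions then agree with those of the true costs. By induction over the calls, the true run coincides with the modified one. Moreover,
$$q^d=v_d^T\bar x\le\|\hat x-\bar x\|+\tfrac\eta4\big(\|\hat x-\bar x\|+\sqrt d\big),$$
so $\|\hat x-\bar x\|\ge q^d/2$. By (15) and (16),
$$\|\hat x-x^\ast\|\ge q^d/4>\epsilon\sqrt{M\kappa/40},$$
and the output is not an $\epsilon$-solution.

Finally, sum the success probability over all placements covered by the lemma. The expectation of this sum over the random vectors is at most $1/4$. Some choice of the vectors therefore makes every term at most $1/4$. ∎
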